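# Weak Hostile Environments Can Be Boosted: From Noisy Comparisons across Branches to Guaranteed Predictive Explanations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Explainable Artificial Intelligence, Reinforcement Learning, Rare Events, Approximate Counting, Boosting.

**Abstract:** A policy can be explained by showing how it may fail within $k$ steps, with a learnt hostile environment as a guide. We ask how little this guide needs to know. Suppose that, among any $d+1$ partial scenarios of equal length, it picks one that is much riskier than all the others together, if there is one, slightly more often than chance. Given a resettable simulator, we boost such a guide into an algorithm which estimates the failure probability with small relative error and draws a failing scenario from nearly the true conditional distribution. The cost is polynomial in the parameters of the guide and the simulator, in the horizon and the inverse accuracy, and in $\log(1/p_0)$, where $p_0$ is a given lower bound on the failure probability. Conversely, efficient estimation from every partial scenario yields such a guide. For constant accuracy and risk ratio, and transition probabilities bounded below, $O(dk^3)$ simulator calls suffice. We prove this optimal for sampling, up to logarithmic factors, when $d\le 2^{\sqrt k}$.

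## 1 INTRODUCTION

Explainable Reinforcement Learning seeks to tell a user what to expect from a learnt policy (Milani et al., 2022). In safety-critical applications, the user mostly wants to know whether the policy can fail from the current state, how likely this is, and how it would typically happen. Simulating the policy answers none of these questions when failures are very rare.

Saulières *et al.* proposed to explain a policy by its worst-case, best-case and most-probable scenarios of length $k$ (Saulières et al., 2023). Having shown these problems W[1]-hard, they approximate the first two by training the environment, through Reinforcement Learning (RL), to act as a hostile or favorable agent. They expect the quality of such explanations to be limited by the quality of learning, and they leave performance guarantees open. The concern is well founded. A hostile environment which makes the right binary choice three times out of four follows a unique failing scenario with probability $(3/4)^k$.

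This paper addresses the question *"How good must a hostile environment be for the explanation to be right?"*. We give it one additional ability: it may compare partial scenarios from different branches. In return we ask very little. It outputs no numbers. It may behave arbitrarily unless one of the $d+1$ candidates is more than $\kappa$ times riskier than all the others together, and even then it need only beat a random guess by a margin $\gamma$. We call it a *weak selector*. With a simulator which can be reset to visited states, we obtain three results.

1. **Boosting (Theorem 1).** A weak selector suffices to estimate the probability $p$ of an event with relative error $\varepsilon$, and to sample its scenarios within total variation distance $\varepsilon$. The cost is polynomial in $k,d,\kappa,1/\gamma,1/\varepsilon$, the branching parameter of the simulator and $\log(1/p_0)$, for any given $p_0\le p$. The selector may even be systematically wrong on a fraction $\eta$ of the event, which adds $O(\eta)$ to the error.
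2. **Characterization (Theorem 2).** When transitions can be listed and the event tested in polynomial time, the following are equivalent: weak selection, estimation from every partial scenario, and sampling from every partial scenario, each in polynomial time.
3. **Optimality (Theorem 3).** For constant $\kappa$ and $\varepsilon$ and transition probabilities bounded below, we use $O(dk^3)$ simulator calls. For $d\le2^{\sqrt k}$, every black-box sampler needs $\Omega(dk^3/\log^5(dk))$.

The closest earlier guarantees are the theorem of (Sinclair and Jerrum, 1989) and its recent versions for learnt value functions (Rohatgi et al., 2025; Golowich et al., 2026). They all require numerical estimates of the risk. Removing this requirement is a substantial step. For nondeterministic automata, a weak selector follows from the pigeonhole principle, whereas efficient numerical estimation was an open problem until (Arenas et al., 2021). We do not prove that any particular training procedure produces a weak selector.

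Section 2 proves the three theorems and Section 3 applies the method to learnt scores and features. We then review related work and discuss limitations.

## 2 WEAK HOSTILE ENVIRONMENTS

Fix a Markov Decision Process (MDP) with discrete states and actions, a deterministic or stochastic policy, a start state $s_0$ and a horizon $k$. They determine a distribution $P$ over *scenarios* $s_0,a_0,\dots,a_{k-1},s_k$. A *prefix* of depth $h$ consists of the first $h$ steps of a scenario of positive probability. Prefixes form a tree with root $s_0$, and $P(y|x)$ is the probability of passing from $x$ to its child $y$.

Let $F$ be a set of scenarios whose membership we can test, for example those in which the agent fails. We write $p=P(F)$, and call $V(x)=P(F|x)$ the *risk* of the prefix $x$. We allow two kinds of simulator.

**Definition 1.** A *particle* is a pair $(x,w)$, where $x$ is a prefix and $w>0$ is a weight. A *simulator with parameter* $b\ge2$ can *expand* any particle whose prefix has already been generated, in one of two ways.

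- An *enumerating* simulator returns $(y,wP(y|x))$ for every child $y$ of $x$. We assume that there are at most $b$ children.
- A *sampling* simulator returns $b$ particles $(y,w/b)$, the children $y$ being drawn independently from $P(\cdot|x)$. We assume that $V(y)\le (b/2)V(x)$ for every child $y$ of every prefix $x$.

The last assumption holds for all events if every positive one-step probability is at least $2/b$, because $V(x)\ge P(y|x)V(y)$.

The hostile environment of (Saulières et al., 2023) chooses among the children of a single prefix. Even a perfect guide of this kind does not tell us how likely failure is. Below, an FPRAS is a randomized algorithm which attains relative error $\varepsilon$ with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.

**Proposition 1.** There is a family of polynomial-time simulable instances in which a trivial environment policy always chooses a child of maximum risk, but in which $p$ has no FPRAS unless NP = RP.

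*Proof.* Given a graph with $k$ vertices, let the environment include vertex $h$ in a set with probability $1/2$ at step $h$. Let $F$ be the event that the final set is independent. Excluding a vertex always gives at least the risk of including it. On the other hand, $2^kp$ is the number of independent sets, which has no FPRAS unless NP = RP (Dyer et al., 2002). ☐

We therefore let the guide compare prefixes from different branches. The next definition specifies the comparisons on which it must have an advantage.

**Definition 2.** Let $\kappa\ge1$ and $0\le\eta<1$. A *$(\kappa,\eta)$-envelope* consists of a function $U\ge0$ on prefixes and a set $X$ of prefixes such that:

- for each depth $0<h<k$, $\ \sum_{x\text{ of depth }h}P(x)U(x)\le\kappa p$;
- conditionally on $F$, a scenario has a prefix in $X$ with probability at most $\eta$.

In a list $x_0,\dots,x_d$ of prefixes of the same depth $0<h<k$, possibly with repetitions, the index $i$ is *outstanding* if
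$$x_i\notin X\quad\text{and}\quad V(x_i)>\sum_{l\ne i}U(x_l).$$

The basic example is the *uniform* envelope $U=\kappa V$, $X=\emptyset$, for which $\eta=0$. General envelopes model the errors of learning. The set $X$ contains the blind spots of the guide. The function $U$ allows false alarms of any size, provided that their average under the agent's policy is bounded.

**Definition 3.** A *weak selector* of *width* $d\ge1$ and *advantage* $\gamma>0$ for an envelope is a procedure which, given such a list, returns an index, using fresh randomness at each call. Every outstanding index must be returned with probability at least $\frac1{d+1}+\gamma$. We call $\kappa$ the *slack*, and we call the selector *uniform* if the envelope is uniform.

The answers need not be consistent with any ordering of the prefixes. We can now state the main result, in which $d_{TV}$ denotes total variation distance.

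**Theorem 1.** Suppose that we have a simulator with parameter $b$, a weak selector of width $d$ and advantage $\gamma$ for some $(\kappa,\eta)$-envelope, and a number $0<p_0\le p$. For every $\varepsilon\in(0,1)$, there is an algorithm which makes at most
$$N=O\!\left(\frac{\kappa\,d\,k^2}{\varepsilon^2}\,\log\frac{b\kappa k}{\varepsilon p_0}\right)$$
expansions and $O(bN\gamma^{-2}\log(bN/\varepsilon))$ selector calls, and returns a number $\hat p$ and either a scenario $\hat\sigma\in F$ or $\hat\sigma=\bot$, such that
$$\mathbb E\,\hat p=p,\qquad \mathbb E\left|\frac{\hat p}{p}-1\right|\le2(\eta+\varepsilon),\qquad d_{TV}\big(\hat\sigma,\,P(\cdot|F)\big)\le\eta+\varepsilon .$$
The algorithm is given $b,d,\gamma,\kappa,p_0$ and $\varepsilon$, but not $U$, $X$ or $\eta$.

### 2.1 The Panel Algorithm

The algorithm has integer parameters $D\ge1$ and $n\ge3$. It uses a *dismissal rule*, which is any procedure that names one of $D+1$ given particles. A *round* reduces a population of particles by exactly $D$, as follows.

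1. Draw a uniformly random set of $3D$ particles, called the *panel*.
2. Apply the rule $2D$ times, each time to $D+1$ members of the panel which have not yet been dismissed.
3. Arrange the $2D$ dismissed particles in pairs. In each pair, delete one particle, chosen by an independent fair coin, and double the weight of the other.

The *panel algorithm* starts with $n$ copies of the particle $(s_0,1/n)$. For $h=1,\dots,k$, it replaces every particle by its expansion. If $h<k$, it then goes through $j=bn-1,bn-2,\dots,n$, and performs one round at index $j$ if the population exceeds $jD$. At the end, $\hat p$ is the total weight of the particles in $F$, and $\hat\sigma$ is drawn from these particles in proportion to their weights. If there are none, $\hat\sigma=\bot$.

By induction, the population is at most $(j+1)D$ before index $j$ and at most $jD$ after it. Hence it is at most $nD$ before each expansion. There are thus at most $kDn$ expansions and $2bkDn$ dismissals.

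The idea is that a particle which carries a large share of the risk should be dismissed only when its panel contains comparable risk. Few particles can carry a large share, so they seldom meet in a random panel. The important particles are thereby protected, although the algorithm never finds out which they are.

Given an envelope, we call the dismissal of $(x,w)$ *justified* if $x\in X$ or
$$wV(x)\le\frac{p}{bn}+\sum_{(x',w')}w'U(x'),\tag{1}$$
where the sum is over the other members of the panel.

**Proposition 2.** For every dismissal rule, $\mathbb E\,\hat p=p$. Suppose that $p>0$ and that, with probability at least $1-\delta$, all dismissals are justified for a fixed $(\kappa,\eta)$-envelope. Put $\Delta=\eta+\delta+9\sqrt{\kappa k/n}$. Then
$$\mathbb E|\hat p/p-1|\le2\Delta\qquad\text{and}\qquad d_{TV}(\hat\sigma,P(\cdot|F))\le\Delta.$$

*Proof.* We view a run as a fixed sequence of steps, each being either the expansion of the whole population or a possibly skipped round. A round preserves the conditional expectation of every weight. By induction, for every $f\ge0$ and after any step at depth $h$,
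$$\mathbb E\sum_{(x,w)}wf(x)=\sum_{x\text{ of depth }h}P(x)f(x).\tag{2}$$
In particular, $\mathbb E\,\hat p=p$.

*The potential.* Let $W(x)$ be the probability, given $x$, that the scenario lies in $F$ and has no prefix in $X$. Then $0\le W\le V$, and $W$ vanishes on $X$. The number $p'=W(s_0)$ satisfies $(1-\eta)p\le p'\le p$. Both $V(x)$ and $W(x)$ equal the averages of their values at the children of $x$ under $P(\cdot|x)$. For particles $(x_i,w_i)$, put
$$z_i=w_iW(x_i),\qquad y_i=w_iU(x_i),\qquad q_i=w_i^2V(x_i)W(x_i)\ \ge z_i^2 .$$
Let $Z,Y,Q$ be the respective sums over the population, and let
$$\Phi=(Z-p')^2+Q .$$
Initially $\Phi=pp'/n\le p^2/n$.

For the analysis only, we freeze $Z$ and $\Phi$ as soon as $Z>2p$. We also freeze them in the first round containing an unjustified dismissal, just before its coins are tossed. We now bound the expected increase of $\Phi$ in a step which begins unfrozen.

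*Expansions.* An enumerating simulator leaves $Z$ unchanged. It does not increase $Q$, since
$$\sum_yP(y|x)^2V(y)W(y)\le V(x)W(x).$$
For a sampling simulator, a random child $y$ of $x$ satisfies
$$\mathbb E\,W(y)^2\le\mathbb E\,[V(y)W(y)]\le\tfrac b2V(x)W(x).$$
Hence the change in $Z$ has mean zero and variance at most $Q/2$, and the new value of $Q$ has mean at most $Q/2$. In both cases, $\Phi$ does not increase in expectation.

*Rounds.* Consider a round at index $j$. Condition first on the panel, on the set $I$ of dismissed particles and on their pairing. A pair $\{i,l\}$ changes $Z$ by $\pm(z_i-z_l)$. So the total change has mean zero and variance at most $\sum_{i\in I}z_i^2\le\sum_{i\in I}q_i$. Each $q_i$ with $i\in I$ becomes $0$ or $4q_i$ with equal probability. Thus $\Phi$ increases in expectation by at most $2\sum_{i\in I}q_i$.

If some dismissal is unjustified, the frozen potential does not change. Otherwise we use $q_i=z_i\cdot w_iV(x_i)$, inequality (1), and the fact that $z_i=0$ when $x_i\in X$. In either case, the expected increase is at most
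$$2\sum_{i\in\text{panel}}z_i\Big(\frac p{bn}+\sum_{l\in\text{panel},\ l\ne i}y_l\Big).$$
This bound no longer depends on the rule, and we average it over the panel. The population exceeds $jD$, so a given particle is in the panel with probability at most $3/j$, and two given particles are both in it with probability at most $9/j^2$. Using $j<bn$ and $Z\le2p$, we obtain
$$2\Big(\frac{3pZ}{jbn}+\frac{9ZY}{j^2}\Big)\le\frac{4p\,(3p+9Y)}{j^2}.$$
The right-hand side is nonnegative, so it also bounds the increase in a skipped or frozen step, with $Y$ taken in the actual run. By (2), $\mathbb E\,Y\le\kappa p$. The unconditional expected increase is therefore at most $48\kappa p^2/j^2$.

*Summation.* We have $\sum_{j\ge n}j^{-2}\le1/(n-1)\le3/(2n)$. Writing $Z^\circ$ for the final, possibly frozen, value of $Z$,
$$\mathbb E(Z^\circ-p')^2\le\frac{p^2}n+\frac{72\kappa(k-1)p^2}{n}\le\frac{72\kappa kp^2}{n}.$$
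Suppose that all dismissals are justified. Either nothing was frozen, and then $\hat p\ge Z^\circ$, or $Z^\circ>2p$, and then $|Z^\circ-p'|>p$. In both cases $(p'-\hat p)_+\le|Z^\circ-p'|$, where $t_+=\max(t,0)$. In the remaining runs, $(p'-\hat p)_+\le p$. By the Cauchy–Schwarz inequality,
$$\mathbb E(p-\hat p)_+\le\eta p+\delta p+p\sqrt{72\kappa k/n}\le\Delta p .$$
Since $\mathbb E\,\hat p=p$, we also have $\mathbb E(\hat p-p)_+\le\Delta p$. This proves the first bound.

Finally, for $A\subseteq F$, let $\hat p_A$ be the final weight in $A$, and read $0/0$ as $0$. By (2),
$$P(A|F)-\Pr[\hat\sigma\in A]=\mathbb E\Big[\frac{\hat p_A}{\hat p}\Big(\frac{\hat p}p-1\Big)\Big]\le\mathbb E\Big(\frac{\hat p}p-1\Big)_+\le\Delta .$$
The supremum of the left-hand side over $A$ is the total variation distance. ☐

### 2.2 Boosting and its Converse

A selector is noisy and does not see weights. We turn it into a dismissal rule by voting among particles of similar weight.

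*Proof of Theorem 1.* Put
$$n=\lceil648\kappa k/\varepsilon^2\rceil,\qquad\tau=\frac{p_0}{bn},\qquad L=\Big\lceil\log_2\frac4{\varepsilon\tau}\Big\rceil,\qquad D=dL,\qquad N=kDn.$$
Run the panel algorithm with the following rule on $D+1$ particles.

1. If some weight is at most $\tau$, dismiss that particle.
2. Otherwise, if some weight exceeds $2^L\tau$, dismiss any particle.
3. Otherwise, some $d+1$ weights lie in one of the $L$ intervals $(2^{l-1}\tau,2^l\tau]$. Call the selector $t$ times on the corresponding list of prefixes, and dismiss a particle which was selected least often.

We check justification for the $(2\kappa,\eta)$-envelope $(2U,X)$. In case 1, $wV(x)\le\tau\le p/(bn)$, so (1) holds.

Case 2 requires a weight greater than $4/\varepsilon$. The total weight is a nonnegative martingale with initial value $1$. By the maximal inequality, the probability that case 2 ever occurs is at most $\varepsilon/4$.

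In case 3, suppose that the dismissed index $i$ is not outstanding. Then $x_i\in X$, or
$$w_iV(x_i)\le w_i\sum_{l\ne i}U(x_l)\le\sum_{l\ne i}w_l\cdot2U(x_l),$$
so the dismissal is justified. The dismissed index has empirical frequency at most $1/(d+1)$. By Hoeffding's inequality, the probability that it is outstanding is at most $(d+1)e^{-2\gamma^2t}$. There are at most $2bN$ dismissals and $d\le N$, so some $t=O(\gamma^{-2}\log(bN/\varepsilon))$ makes the total probability of such an error at most $\varepsilon/4$.

Proposition 2 now applies with $\delta=\varepsilon/2$, and $9\sqrt{2\kappa k/n}\le\varepsilon/2$. ☐

To obtain a worst-case explanation, let $F$ consist of the scenarios of reward at most $r$, and return a scenario of least reward in the final population. Under the hypotheses of Theorem 1 for this $F$, its reward is at most $r$ with probability at least $1-\eta-\varepsilon$. The algorithm need not know $r$. When $r$ is the minimum reward, the result is an exact worst-case scenario. Best-case scenarios are symmetric. The credibility conditions of (Saulières et al., 2023) can be included in $F$, the minimum then being taken over credible scenarios.

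We next show that weak selection is also necessary. An *explicit family* is a set of instances in which $k$ is given in unary, prefixes have polynomial size, and polynomial-time algorithms test membership in $F$ and list the children of a prefix with their rational probabilities.

**Theorem 2.** For every explicit family, the following are equivalent.

(i) There is a polynomial-time uniform weak selector for which $d$, $\kappa$ and $1/\gamma$ are polynomially bounded and computable in polynomial time.

(ii) There is an FPRAS for $V(x)$, given an instance and a prefix $x$.

(iii) Given an instance, a prefix $x$ with $V(x)>0$ and $\varepsilon>0$, one can sample within total variation distance $\varepsilon$ of $P(\cdot|x,F)$, in time polynomial in the input size and $1/\varepsilon$.

*Proof.* Assume (i). A uniform selector remains one in the subtree rooted at $x$. Every positive risk is at least a computable $p_0=2^{-\mathrm{poly}}$. Theorem 1 with $\eta=0$ therefore gives (iii), and it gives (ii) by Markov's inequality. If $V(x)=0$, the estimate is $0$. Each weight is the product of $1/n$, at most $k$ transition probabilities and polynomially many factors $2$, so it has polynomial length. The random choices can be made from fair bits with negligible error.

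The implication from (iii) to (ii) is the reduction of (Jerrum et al., 1986). For a child $y$ of $x$ with $V(y)>0$,
$$V(x)=V(y)\,P(y|x)/P(y|x,F).$$
Polynomially many samples find a child with $P(y|x,F)\ge1/(2b)$ and estimate this probability with relative error $O(\varepsilon/k)$. We repeat from $y$ until we reach a scenario of $F$. The case $V(x)=0$ is recognized because the sampler, stopped at its time bound, never returns an extension of $x$ in $F$.

Assume (ii). Given two prefixes, estimate both risks with relative error $1/4$, taking medians so that each estimate fails with probability at most $1/8$. Select the larger estimate. This is a uniform selector with $d=1$, $\kappa=2$ and $\gamma=1/4$. ☐

### 2.3 Optimality

If $\kappa$, $\varepsilon$ and the least positive one-step probability $\rho$ are constants, we can take $b$ constant and $p_0=\rho^k$. Theorem 1 then uses $O(dk^3)$ expansions. We show that neither exponent can be lowered. A *black-box* algorithm sees an instance only through the simulator, the selector and the membership test for $F$.

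**Theorem 3.** For all sufficiently large $k$ and all $1\le d\le2^{\sqrt k}$, there is a set of instances with the following properties. Each has an enumerating simulator with $b=2$, positive one-step probabilities at least $1/3$, and a uniform selector of width $d$, slack $3$ and advantage $\frac1{d(d+1)}$. Every black-box algorithm which samples within total variation distance $1/10$ of $P(\cdot|F)$ on all these instances makes
$$\Omega\big(dk^3/\log^5(dk)\big)$$
expansions in the worst case, however often it calls the selector.

*Proof.* We hide one important track among many. The tracks have such different scales of risk that comparisons do not reveal it. Put
$$m=2^{\lfloor\log_2d\rfloor},\qquad\lambda=\lceil\log_2(dk)\rceil,\qquad B=2^\lambda,\qquad J=\lfloor k/(4\lambda)\rfloor,$$
$$\ell=\lceil4\log_2k\rceil,\qquad K=\lfloor k/(4\ell+4)\rfloor,\qquad h_0=J\lambda+\log_2m .$$

*Construction.* The agent has a single action. There is an absorbing safe state, and $F$ is the event of never entering it. A prefix which has not entered it is *live*. There are three phases, of total length at most $3k/4+\sqrt k\le k$, followed by deterministic waiting until depth $k$.

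1. A path of $h_0$ steps, the *spine*, leaves the root. Each of its steps is followed with probability $1/2$. At step $j\lambda$, for $j=1,\dots,J$, the other outcome enters *class* $j$. At the remaining steps, the other outcome is absorption. After entering class $j$, a sequence of $\log_2m$ fair coins chooses one of its $m$ *tracks*, and the process waits until depth $h_0$. The spine forms class $J+1$, which has a single track.
2. Every track passes through $K$ *blocks*. A block consists of $\ell$ fair coins, leading to one of $2^\ell$ *gates*, followed by one step at that gate. This step continues with probability $1/3$ or $2/3$, depending on the gate, and otherwise leads to absorption. Distinct prefixes lead to distinct gates.
3. A track of class $j$ makes $(J+1-j)\lambda$ steps, each leading to absorption with probability $1/2$.

One track $\iota$, among the $Jm$ tracks of classes $1,\dots,J$, is *special*. The gate probabilities are chosen independently. The value $2/3$ has probability $1/2$ on ordinary tracks and $1/2+\theta$ on the special track, where
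$$\theta=\tfrac32(B^{1/K}-1)=O(\lambda/K).$$
For large $k$, $\theta\le1/4$. The mean gate probability $\mu$ is thus $1/2$ on ordinary tracks and $B^{1/K}/2$ on the special track. A prefix displays its class, its track and whether it is live. The probability at a gate is revealed only by expanding that gate.

Call an instance *regular* if, in every block, the average of the $2^\ell$ gate probabilities is within a factor $1\pm1/(100K)$ of $\mu$. By Hoeffding's inequality, a given block violates this with probability $e^{-\Omega(k^2)}$. There are at most $2^{k+1}$ blocks, so the instance is regular with probability $1-o(1)$. Our set consists of the regular instances.

*Risks.* Consider a track of class $j$ in a regular instance. By backward induction, when $i$ whole blocks remain the risk lies in
$$[0.99,\,1.02]\cdot\mu^iB^{j-J-1}.\tag{3}$$
At any prefix in a block which is followed by $i$ further blocks, it therefore lies in
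$$[0.33,\,0.68]\cdot\mu^iB^{j-J-1}.\tag{4}$$
On every track, $2^{-i}\le\mu^i\le B2^{-i}$ for $i\le K$.

A given track of class $j\le J$ is reached with probability $B^{-j}/m$, and the last track with probability $2^{-h_0}=B^{-J}/m$. Put $u=2^{-h_0-K}$. By (3), the special track and the last track each contribute between $0.99u$ and $1.02u$ to $p$. Every other track contributes at most $1.02u/B$. Since $Jm\le B$, these other tracks contribute at most $1.02u$ in total. Hence the special track has conditional probability at least $0.99/3.06>0.32$ given $F$.

We claim that $V(x)\le3V(y)$ whenever $x$ and $y$ are live, have equal depth $h$, and either lie on the same track or are such that $x$ has the lower class.

- From the third phase on, the risk depends only on the depth and the class, and is nondecreasing in the class.
- In the second phase, the claim follows from (4) and the bounds on $\mu^i$.
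- In the first phase, two prefixes on the same track are equal. The risk in class $j\le J$ is an average of initial risks of its tracks, so it lies between $0.99\cdot2^{-K}B^{j-J-1}$ and $1.02\cdot2^{-K}B^{j-J}$. This settles the claim unless $y$ is on the spine. In that case $P(x)\ge2^{-h}=P(y)$, while $P(x)V(x)\le2.04u$ and $P(y)V(y)\ge0.99u$.

*The selector.* Given $d+1$ prefixes, exclude one as follows. If one is absorbed, exclude it. Otherwise, if two classes occur, exclude a prefix of lowest class. Otherwise, since $m\le d$, two entries are equal or lie on the same track, and we exclude one of these. Return one of the other $d$ indices uniformly at random.

By the claim, the excluded index is not outstanding for $U=3V$. Any outstanding index is therefore returned with probability $\frac1d=\frac1{d+1}+\frac1{d(d+1)}$. Neither this selector nor the membership test depends on $\iota$ or on the gate probabilities, so they give no information about them.

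*Information bound.* Suppose that a correct algorithm makes at most $M$ expansions on regular instances, and impose the same limit on all other instances. Let $\mathbb P_\iota$ be the law of its run on a random instance with special track $\iota$. Under $\mathbb P_\iota$, its output lies on track $\iota$ with probability at least $0.32-0.1-o(1)\ge0.2$.

Let $\mathbb P_0$ be the law of the run when no track is special, and let $M_\iota$ be the expected number of distinct gates of track $\iota$ expanded under $\mathbb P_0$. Then $\sum_\iota M_\iota\le M$. By the chain rule for Kullback–Leibler divergence,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\iota)=-\tfrac12\ln(1-4\theta^2)\,M_\iota\le3\theta^2M_\iota .$$
Applying Pinsker's inequality, averaging over $\iota$ and using the concavity of the square root gives
$$0.2\le\frac1{Jm}+\sqrt{\frac{3\theta^2M}{2Jm}} .$$
Since $J\to\infty$, we conclude that
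$$M=\Omega(Jm/\theta^2)=\Omega\big(dk^3/(\lambda^3\ell^2)\big)=\Omega\big(dk^3/\log^5(dk)\big).\qquad☐$$

## 3 APPLICATIONS

We consider two kinds of information that training may provide: scores which rank prefixes, and features from which the risk can be bounded linearly.

### 3.1 Uncalibrated Scores

Suppose that $m$ hostile agents have been trained, and that agent $i$ gives each prefix a real score $f_i(x)$, such as its largest Q-value. The scores need not resemble probabilities, and their scales may vary between agents and between depths. Different agents may recognize different causes of failure, and some may be useless.

**Proposition 3.** Suppose that there are nondecreasing functions $\psi_{h,i}\ge0$ and a set $X$ such that the function given at depth $h$ by
$$U(x)=\sum_{i=1}^m\psi_{h,i}(f_i(x))$$
forms a $(\kappa,\eta)$-envelope with $X$, and $V\le U$ outside $X$ at depths $0<h<k$. Then choosing an agent uniformly at random and returning its highest-scoring candidate is a weak selector of width $m$ and advantage $\frac1{m(m+1)}$. Hence Theorem 1 applies without knowledge of the functions $\psi_{h,i}$.

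*Proof.* Given $x_0,\dots,x_m$, let $c(i)$ be the index chosen by agent $i$, with ties broken in a fixed way. If no agent chooses $j$ and $x_j\notin X$, then
$$V(x_j)\le\sum_i\psi_{h,i}(f_i(x_j))\le\sum_i\psi_{h,i}(f_i(x_{c(i)}))\le\sum_{l\ne j}U(x_l).$$
So an outstanding index is chosen by some agent, and is returned with probability at least $1/m$. ☐

As an example, let the scenario be a uniformly random binary word, and let $F$ be its acceptance by a nondeterministic automaton with $m$ states. Let $f_i(x)\in\{0,1\}$ indicate whether the automaton can be in state $i$ after reading $x$. Put $\psi_{h,i}(0)=0$, and let $\psi_{h,i}(1)$ be the probability that a random word of length $k-h$ is accepted from $i$. The union bound gives $V\le U$. Each term of $U$ has mean at most $p$, since this mean is the probability of having an accepting run which is in state $i$ at time $h$. Thus $\kappa=m$ and $\eta=0$.

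With $p_0=2^{-k}$, Theorem 1 yields the FPRAS for counting accepted words whose existence was proved in (Arenas et al., 2021). Specialized algorithms are faster (Meel and de Colnet, 2025; Vatsa and Eiers, 2026). The example shows that a weak selector can be obvious when numerical estimates are not.

### 3.2 Features and Numerical Estimates

When the dismissal rule can take weights into account, the logarithmic factor of Theorem 1 disappears. Let $\phi(x)\in\mathbb R^m$ be a known feature vector, such as the last hidden layer of a value network.

**Proposition 4.** Suppose that $p>0$ and that, for unknown vectors $\beta_h$, the function $U(x)=|\langle\beta_h,\phi(x)\rangle|$ forms a $(\kappa,\eta)$-envelope with a set $X$, and $V\le U$ outside $X$ at depths $0<h<k$. Then the guarantees of Theorem 1 on $\hat p$ and $\hat\sigma$ are attained with $O(\kappa mk^2/\varepsilon^2)$ expansions, without learning $\beta_h$ and without a lower bound on $p$.

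*Proof.* Take $D=m$ and $n=\lceil81\kappa k/\varepsilon^2\rceil$. Given $m+1$ particles, find a nontrivial relation $\sum_lc_lw_l\phi(x_l)=0$, and dismiss an index $i$ which maximizes $|c_i|$. If $x_i\notin X$, then
$$w_iV(x_i)\le w_iU(x_i)\le\sum_{l\ne i}|c_l/c_i|\,w_lU(x_l)\le\sum_{l\ne i}w_lU(x_l).$$
Proposition 2 applies with $\delta=0$. ☐

The case $m=1$ covers a numerical estimate $\hat V\ge0$ of the risk. If $\hat V$ is accurate within a constant factor, then $O(k^2)$ expansions suffice for constant $\varepsilon$. Together with Theorem 3, this shows that having constant-factor comparisons in place of constant-factor estimates costs an extra factor $k$, up to logarithms, relative to this bound.

The same case improves a bound for heavy-tailed errors. Assume that $V(y)\le CV(x)$ for every child $y$ of $x$. Let $\bar V_h$ be the mean of $\hat V$ at depth $h$. Let $X$ consist of the prefixes of depths $0<h<k$ with $V(x)/p\ge\kappa\hat V(x)/\bar V_h$, and let $\eta_h$ be the probability of meeting $X$ at depth $h$, given $F$. Golowich *et al.* prove that sequential Monte Carlo with $M$ particles has total variation error at most
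$$k\sqrt{\kappa C/M}+\sum_h\eta_h$$
(Golowich et al., 2026). Their bound reaches $\varepsilon+\sum_h\eta_h$ with $\kappa Ck^3/\varepsilon^2$ sampled transitions. Proposition 4, with $U=\kappa p\hat V/\bar V_h$ and $b=\lceil2C\rceil$, reaches it with $O(\kappa Ck^2/\varepsilon^2)$.

## 4 RELATED WORK

Policies have been explained through selected trajectories, both globally (Amir and Amir, 2018) and from a given state (Saulières et al., 2023). The latter work is the source of our question and of the use of a hostile environment as an explainer. Learnt adversaries and failure predictors also serve to find and quantify rare failures (Uesato et al., 2018; Lee et al., 2020).

The closest theoretical ancestor is (Sinclair and Jerrum, 1989), which turns polynomial-factor estimates into an FPRAS for self-reducible problems. In the context of language models, Rohatgi *et al.* extend its backtracking walk to value functions with average-case errors (Rohatgi et al., 2025). Particle methods with approximate values are analyzed in (Zhu and Lu, 2026) and (Golowich et al., 2026). The latter paper already obtains a quadratic dependence on the horizon for uniformly accurate values, and asks for guarantees under weaker notions of accuracy. Our set $X$ follows its coverage condition, and our assumption on sampling simulators is its action-level coverage. All these algorithms compute with the numerical values that a weak selector lacks.

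The weak-to-strong viewpoint is that of (Schapire, 1990). Amplification of weak reasoning models through selection is studied in (Sunkaraneni et al., 2026), with the aim of reaching a correct answer. In complexity theory, selectors and related partial information are used to prune self-reduction trees (Selman, 1979; Beigel et al., 1995). With a uniform selector, such pruning already finds *some* scenario of $F$. It gives neither the probability of $F$ nor the conditional distribution.

The components of the panel algorithm also have precedents. Random deletion with reweighting goes back to (Kahn and Harris, 1951). Populations on trees are analyzed in (Aldous and Vazirani, 1994), and full expansion followed by unbiased thinning appears in (Fearnhead and Clifford, 2003; Snæbjarnarson et al., 2026). Adaptive multilevel splitting uses the ranks of a score (Cérou and Guyader, 2007) and is unbiased for general scores (Bréhier et al., 2016), although its variance depends on the score. Testing an item against a random sample is the idea behind (Clarkson, 1995) and (Cohen et al., 2015). Sets of prefixes are compressed through linear features in (Bhattacharyya et al., 2026), which is close in spirit to Proposition 4. The last step of Theorem 3 is the change-of-measure argument of (Auer et al., 2002).

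To our knowledge, the boosting of weak selectors into estimation and sampling, the resulting characterization and the cubic lower bound are new.

## 5 DISCUSSION

The results suggest training a hostile environment to compare states from different runs at the same time-step. Proposition 1 shows that perfect choices among successors are not enough to estimate the failure probability, whereas Theorem 1 shows that very weak choices across branches are. Noise and false alarms then affect the running time. Only blind spots leave a residual error in our bounds, and they are weighted by their share of the failures. Whatever the selector does, the estimate is unbiased and every scenario displayed can really occur.

There are limitations. The existence of a selector is an assumption, and by Proposition 1 and Theorem 2 it cannot be met efficiently and uniformly on all instances unless NP = RP. The algorithm does not certify $\kappa$ or $\eta$. Voting relies on independent calls, so persistent mistakes must be covered by the envelope. The simulator must support resets. A most-probable scenario is covered only if a selector is available for that particular event. Theorem 3 concerns sampling and the dependence on $d$ and $k$, and we do not claim optimality in the other parameters. Finally, we report no experiments.

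## 6 CONCLUSION

Given a resettable simulator, a hostile environment with any inverse-polynomial advantage on sufficiently lopsided comparisons across branches can be boosted into an accurate account of how, and how often, a policy fails. For explicit families, such a guide exists exactly when this account can be computed efficiently from every prefix. In the regime of Theorem 3, the panel algorithm uses an optimal number of simulator calls up to logarithmic factors.

The main question left open is which training procedures provably yield weak selectors. It would also be useful to know whether resets can be avoided, and whether the slack can be estimated during a run.

## REFERENCES

Aldous, D. and Vazirani, U. (1994). "Go with the winners" algorithms. In *FOCS*, pages 492–501.

Amir, D. and Amir, O. (2018). HIGHLIGHTS: summarizing agent behavior to people. In *AAMAS*, pages 1168–1176.

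Arenas, M., Croquevielle, L. A., Jayaram, R., and Riveros, C. (2021). #NFA admits an FPRAS: efficient enumeration, counting, and uniform generation for logspace classes. *J. ACM*, 68(6).

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32(1):48–77.

Beigel, R., Kummer, M., and Stephan, F. (1995). Approximable sets. *Inf. Comput.*, 120(2):304–314.

Bhattacharyya, A., Cormode, G., Fu, Y., and Meel, K. S. (2026). Total variation distance estimation through domain reduction. *arXiv:2609.18707*.

Bréhier, C.-E., Gazeau, M., Goudenège, L., Lelièvre, T., and Rousset, M. (2016). Unbiasedness of some generalized adaptive multilevel splitting algorithms. *Ann. Appl. Probab.*, 26(6):3559–3601.

Cérou, F. and Guyader, A. (2007). Adaptive multilevel splitting for rare event analysis. *Stoch. Anal. Appl.*, 25(2):417–443.

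Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2):488–499.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015). Uniform sampling for matrix approximation. In *ITCS*, pages 181–190.

Dyer, M., Frieze, A., and Jerrum, M. (2002). On counting independent sets in sparse graphs. *SIAM J. Comput.*, 31(5):1527–1541.

Fearnhead, P. and Clifford, P. (2003). On-line inference for hidden Markov models via particle filters. *J. R. Stat. Soc. B*, 65(4):887–899.

Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J., and Krishnamurthy, A. (2026). Reject, resample, repeat: understanding parallel reasoning in language model inference. *arXiv:2603.07887*.

Jerrum, M. R., Valiant, L. G., and Vazirani, V. V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theor. Comput. Sci.*, 43:169–188.

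Kahn, H. and Harris, T. E. (1951). Estimation of particle transmission by random sampling. *National Bureau of Standards Applied Mathematics Series*, 12:27–30.

Lee, R., Mengshoel, O. J., Saksena, A., Gardner, R. W., Genin, D., Silbermann, J., Owen, M., and Kochenderfer, M. J. (2020). Adaptive stress testing: finding likely failure events with reinforcement learning. *J. Artif. Intell. Res.*, 69:1165–1201.

Meel, K. S. and de Colnet, A. (2025). Towards practical FPRAS for #NFA: exploiting the power of dependence. *arXiv:2506.23561*.

Milani, S., Topin, N., Veloso, M., and Fang, F. (2022). A survey of explainable reinforcement learning. *arXiv:2202.08434*.

Rohatgi, D., Shetty, A., Saless, D., Li, Y., Moitra, A., Risteski, A., and Foster, D. J. (2025). Taming imperfect process verifiers: a sampling perspective on backtracking. *arXiv:2510.03149*.

Saulières, L., Cooper, M. C., and Bannay, F. (2023). Reinforcement learning explained via reinforcement learning: towards explainable policies through predictive explanation. In *ICAART*, volume 2, pages 35–44.

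Schapire, R. E. (1990). The strength of weak learnability. *Mach. Learn.*, 5(2):197–227.

Selman, A. L. (1979). P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Math. Syst. Theory*, 13:55–65.

Sinclair, A. and Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Inf. Comput.*, 82(1):93–133.

Snæbjarnarson, V., Kiegeland, S., de Prada Corral, M., Cotterell, R., and Vieira, T. (2026). Stochastic estimation of transduced language models. *arXiv:2608.27428*.

Sunkaraneni, V., Beneventano, P., Neumarker, R., Poggio, T., and Galanti, T. (2026). Inference-time amplification of weak reasoning models. *arXiv:2605.14163*.

Uesato, J., Kumar, A., Szepesvári, C., Erez, T., Ruderman, A., Anderson, K., Dvijotham, K., Heess, N., and Kohli, P. (2018). Rigorous agent evaluation: an adversarial approach to uncover catastrophic failures. *arXiv:1812.01647*.

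Vatsa, A. and Eiers, W. (2026). A simple unbiased estimator for #CFG and #DNNF. *arXiv:2612.23540*.

Zhu, Y. and Lu, Y. (2026). On the power of (approximate) reward models for inference-time scaling. *arXiv:2602.01381*.
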